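# Pilot Experimentation: Short Proofs of Safety and Convergence for PE-UCRL

Claude

*Autonomous unpublished manuscript*

## A Examples and Scope

**Clinical Trials.** Suppose that the participants in a trial respond to treatment independently and by the same law. A treatment that may not yet be given to everybody can then be tried on one participant, and the findings transfer to the rest. Åslund and Lomuscio (n.d.), henceforth ÅL, call such participants *cells*. Their algorithm PE-UCRL plans optimistically, prunes actions that prove harmful, and passes each plan through a shield that enforces regulatory constraints $\Phi$.

**Result.** The main theorem of ÅL, their Theorem 2, bounds the regret of PE-UCRL by $\tilde{\mathrm O}(D|S|\sqrt{T|A|})$ for large $T$. Their proof sketch introduces a second agent that knows the side effects in advance. It imports the analysis of UCRL2 for that agent, bounds an overhead term by comparing actual and hypothetical policy sequences, and argues that the two agents eventually coincide.

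We analyse the actual agent directly. One Bellman inequality handles the steps at which the shield is passive, and a first-moment count handles the others. No regret bound is imported, and the agent need never learn all side effects. We also prove the safety theorem.

**Scope.** Only ÅL's technical appendix was available to us. It omits the model, the shield and the definitions of the hypotheses of Theorem 2, so we reconstruct these from their use. We obtain the full regret bound, but we cannot certify that our hypotheses match the original ones. Definition C.1 formalises what the appendix states to be a consequence of its assumptions. Definition C.3 is our reading of its trade-off between explorability and expressivity. Section D shows that some such condition is needed, and Section E verifies it for an explicit shield.

## B Algorithms

**Cellular MDPs.** There are $n$ cells. The state and action spaces are $S=\prod_i S_i$ and $A=\prod_i A_i$, where $S_i\subseteq S_\#$ and $A_i\subseteq A_\#$ are finite and have at least two elements. A *pair* $x=(s,a)$ has *intracellular pairs* $x_i=(s_i,a_i)$ as its components, and
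$$P(s'\mid x)=\prod_i P_\#(s'_i\mid x_i).$$
We write $Pw(x)=\sum_{s'}P(s'\mid x)w(s')$. At step $t$ the agent plays $x^t=(s^t,a^t)$. It receives $r^t\in[0,1]$, whose law depends only on $x^t$ and has mean $R(x^t)$.

Each intracellular state is safe or unsafe, and a state is safe if all its components are. Every step ends with truthful reports on some components of the new state, drawn from a law depending on that state. Reporting is *complete* if each component always has a positive chance of being reported.

Let $g^*$ be the best long-run average expected reward over policies and starting states that never produce an unsafe state. Set $\mathrm{Regret}(T)=Tg^*-\sum_{t\le T}r^t$.

**Cellular UCRL.** The learner is UCRL2 (Jaksch, Ortner, and Auer 2010) with samples pooled across cells. Osband and Van Roy (2014) analyse product structure, and Asadi et al. (2019) analyse pooling over equivalent pairs.

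Episode $k$ starts at step $t[k]$. Let $N_\#[k](z)$ count the earlier occurrences of an intracellular pair $z$ in all cells, and let $v_\#[k](z)$ count those within the episode. Put
$$N_\to[k](x)=\min_i N_\#[k](x_i),\qquad v_\to[k](x)=\min_i v_\#[k](x_i).$$
The episode ends once the pair just played has $v_\to\ge\max\{1,N_\to\}$.

The estimate $\hat P(\cdot\mid x)$ is the product of the pooled empirical laws at the start of the episode, with unsampled factors chosen arbitrarily. The confidence set allows all safety labels consistent with the reports, and all transition laws within $\ell_1$-distance
$$\rho(x)=\sqrt{\frac{14|S|L(t[k])}{\max\{1,N_\to[k](x)\}}},\qquad L(t)=\log\frac{2|A|t}{\delta},$$
of $\hat P(\cdot\mid x)$. Here $0<\delta<1$, so $L>1$.

If rewards are known, put $\tilde R=R$. Otherwise we follow UCRL2, since the appendix gives no rule. Let $N[k](x)\le N_\to[k](x)$ count the earlier plays of $x$ itself. Then $\tilde R(x)$ is the empirical mean plus
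$$\sqrt{\frac{7\log(2|S||A|t[k]/\delta)}{2\max\{1,N[k](x)\}}},$$
capped at $1$. In this case an episode also ends after $\max\{1,N[k](x)\}$ plays of any $x$.

**Action-Pruning.** An intracellular state is removed once it is reported unsafe. So is every intracellular pair that has been seen to lead to it. States and pairs with no removed component are *retained*. We write $S^-$ for the retained states and $A^-(s)$ for the actions that form retained pairs with $s$.

A removed state keeps its remaining actions, so that the agent can leave it. In the *corner case* that an intracellular state loses its last action, it is treated as unsafe and omitted from planning.

An *on-policy phase* lasts until an episode ends or something new is removed. The agent then replans in an *off-policy phase*. A removal alone does not change $k$.

**Extended Value Iteration.** The planner maximises over retained actions and over the laws in the confidence set that are supported on $S^-$.

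Put $\theta(x)=\min\{1,\rho(x)/2\}$. Distributions $p,p'$ have common mass $\sum\min\{p,p'\}=1-\|p-p'\|_1/2$. Hence $p$ is within $\rho(x)$ of $\hat P(\cdot\mid x)$ exactly when
$$p=q+\theta(x)\mu,\qquad 0\le q\le\hat P(\cdot\mid x),\quad \|q\|_1=1-\theta(x),\tag{B.1}$$
for some such $q$ and some distribution $\mu$. If $x$ is retained, every such $q$ is supported on $S^-$. This includes unsampled pairs, for which $q=0$. With $M(V)=\max_{S^-}V$, the planning operator is therefore
$$(FV)(s)=\max_{a\in A^-(s),\;q}\big[\tilde R(s,a)+q\cdot V+\theta(s,a)M(V)\big].\tag{B.2}$$
The planner iterates $V\leftarrow FV$ from $V=0$ until $\mathrm{sp}(FV-V)\le1/t[k]$, where $\mathrm{sp}=\max-\min$. The *target policy* $\pi^+$ attains the maximum in (B.2) for the final $V$.

**PE-UCRL.** The shield turns $\pi^+$ into the *behaviour policy* $\pi^\Phi$, which the agent executes. Its output is either known in advance to satisfy $\Phi$, as the initial policy is, or has been verified for all models in a current or earlier confidence set. It calls the verifier at most $n$ times per phase. Its outputs are stationary, possibly randomised, and belong to a fixed finite set, such as the set of deterministic policies.

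The closest earlier algorithm that we know is conservative UCRL2 (Garcelon et al. 2020). It works in ergodic MDPs and falls back on a baseline when the optimistic policy fails a test.

## C Proofs

We use one concentration inequality (Hoeffding 1963; Azuma 1967). If each of the martingale differences $X_1,\dots,X_\nu$ lies, given the past, in an interval of length $\ell$, then for $u>0$,
$$\mathbb P\Big[\sum_j X_j>u\Big]\le\exp\big(-2u^2/(\nu\ell^2)\big).\tag{C.1}$$
Let $\mathcal E$ be the event that all transition and reward estimates are within their radii of the truth in every episode.

**Theorem 1** (Safety)**.** *The event $\mathcal E$ has probability at least $1-3\delta/4$, and on it every behaviour policy satisfies $\Phi$. An on-policy step costs $\mathrm O(n^2)$ operations. An off-policy phase at time $t$ needs $\mathrm O(1+\sqrt t\log t)$ iterations of cost $\mathrm O(|S|^2|A|)$, at most $n$ verifier calls, and bookkeeping polynomial in $n|S|^2|A|$.*

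*Proof.* Fix a cell $i$ and a pair in $S_i\times A_i$, and put $m=|S_i|$. The successive outcomes of this pair, across time and cells, can be drawn in advance as an i.i.d. sequence. Apply (C.1) to each subset of $S_i$, as in Weissman et al. (2003). The empirical law of the first $\nu$ outcomes then has $\ell_1$-error above $\xi$ with probability at most $2^me^{-\nu\xi^2/2}$. Take
$$\tau=\lceil\nu/n\rceil,\qquad y=e^{-L(\tau)}\le\tfrac14,\qquad \xi=\tfrac1n\sqrt{14|S|L(\tau)/\nu}.$$
Since $n^2\le\frac94 2^{n-1}$ and $|S|\ge2^{n-1}m$, this probability is at most $(2y^3)^m\le y^2/m$. Summing over pairs, cells and the $n$ values of $\nu$ belonging to each $\tau$ gives at most
$$\sum_\tau y^2\,n\sum_i|A_i|\le\sum_\tau\tfrac94|A|y^2\le\sum_\tau\frac{9\delta}{32\tau^2}<\frac\delta2 .$$

In episode $k$ we have $\tau\le t[k]$. Outside this exceptional event, each factor of $\hat P(\cdot\mid x)$ thus errs by at most $\rho(x)/n$ whenever $N_\to[k](x)\ge1$. Replacing one factor at a time, as in Osband and Van Roy (2014), bounds the error of the product by $\rho(x)$. If $N_\to[k](x)=0$, then $\rho(x)>2$ and there is nothing to prove.

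For rewards, (C.1) gives failure probability at most $2(\delta/(2|S||A|\nu))^7$ for each pair and sample size $\nu$. These sum to less than $\delta/4$. On $\mathcal E$, every verification covers the true model, so every output of the shield satisfies $\Phi$.

An on-policy step reads at most $n^2$ reports and updates $\mathrm O(n)$ table entries. Removals, including corner cases, are carried out in the off-policy phase that they trigger. To evaluate (B.2), sort $V$ and, for each pair, discard mass $\theta$ from the lowest values.

It remains to count iterations. As $N_\to\le nt[k]\le|S|t[k]$, we have $\theta\ge\eta:=t[k]^{-1/2}$. By (B.2), each coordinate of $FV-\eta M(V)$ is a maximum of affine functions of $V$ whose coefficients are nonnegative and sum to $1-\eta$. The subtracted term is the same in every coordinate, so
$$\mathrm{sp}(FV-FV')\le(1-\eta)\,\mathrm{sp}(V-V').$$
After $h$ iterations, $\mathrm{sp}(FV-V)\le e^{-\eta h}$, which gives the stated count. □

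ÅL use the verifier of Puggelli et al. (2013), which takes time polynomial in the model size for a fixed PCTL formula. Their running time shows no dependence on $t$, but they do not count iterations. The mass placed on a best state is also used to prove convergence of the iteration by Jaksch et al. (2010) and by Boone and Zhang (2024).

**Definition C.1** (Communication)**.** Pruning *preserves communication with diameter* $D\ge1$ if the corner case never occurs and, at every stage, each state in $S^-$ can be reached from each state in expected time at most $D$ using retained actions.

ÅL use their assumptions of communication and state transience invariance to exclude corner cases and to make the pruned MDP communicating. Restricting the destinations to $S^-$ lets unsafe states become unreachable; compare Fruit, Pirotta, and Lazaric (2018). If an implementation removes only actions, the proofs in this section apply with $S^-=S$.

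**Definition C.2** (Overhead)**.** Step $t$ is *blocked* if $\pi^\Phi(s^t)\ne\pi^+(s^t)$. Let $b_t$ be the indicator of this event, and put $B(T)=\sum_{t\le T}b_t$. Let $K(T)$ count the on-policy phases begun by step $T$.

The next lemma uses the optimism and telescoping ideas of Jaksch et al. (2010), for which see also Lattimore and Szepesvári (2020, Chapter 38).

**Lemma 1** (Regret)**.** *Assume Definition C.1. Then $K(T)=\mathrm O(\log T)$ uniformly over runs. With probability at least $1-\delta$, the event $\mathcal E$ holds and, for all $T$,*
$$\mathrm{Regret}(T)\le33D|S|\sqrt{T|A|L(T)}+DK(T)+(D+1)B(T).$$

*Proof.* **(1) Counting.** When $x$ ends an episode, $N_\to(x)$ or $N(x)$ leaves zero or at least doubles. Both counts are at most $nT$, and the number of removals is bounded. Hence $K(T)=\mathrm O(\log T)$.

Suppose step $t$ is the $j_t$th play of $x^t$. At most $N_\to[k](x^t)$ of these plays precede the episode, and at most $\max\{1,N_\to[k](x^t)\}$ lie within it. Thus
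$$j_t\le2\max\{1,N_\to[k](x^t)\}.\tag{C.2}$$
If rewards are learned, the same holds with $N$. Since $\log|S|+L\le|S|L$, on $\mathcal E$ each of $\rho(x^t)$, $\tilde R(x^t)-R(x^t)$ and $1/t[k]$ is at most
$$\varepsilon_t:=\sqrt{28|S|L(T)/j_t}.$$
For $1/t[k]$, this follows from $\eta\le\rho$. The bound $\sum_{j\le J}j^{-1/2}\le2\sqrt J$ and Cauchy–Schwarz over pairs give
$$\sum_{t\le T}\varepsilon_t\le2\sqrt{28}\,|S|\sqrt{T|A|L(T)}.\tag{C.3}$$

**(2) One step.** Work on $\mathcal E$ and fix a phase with final iterate $V$. Put
$$M=M(V),\qquad w=\min\{V,M\},\qquad g=\max(FV-V).$$
Then $w=V$ on $S^-$. Also $g\le1$, because $F0\le1$ and $F$ is monotone and commutes with adding constants. For a retained pair $x=(s,a)$, writing $P(\cdot\mid x)$ in the form (B.1) gives
$$R(x)+Pw(x)\le\tilde R(x)+q\cdot V+\theta(x)M\le V(s)+g.\tag{C.4}$$

A policy that avoids unsafe states uses only retained states and pairs. Summing (C.4) in expectation along it shows that $g^*\le g$.

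Next, (C.4) and $Pw\le M$ give $Pw(x)\le w(s)+1$. Under retained actions, $w$ therefore rises by at most $1$ per step in expectation. A state with $w=M$ can be reached in expected time at most $D$, so optional stopping yields $M-D\le w\le M$.

At an unblocked step, let $p$ be the planner's maximising law for $x^t$. It is supported on $S^-$ and lies within $2\rho(x^t)$ of $P(\cdot\mid x^t)$. Hence $p\cdot V=p\cdot w\le Pw(x^t)+D\varepsilon_t$. The stopping rule gives
$$w(s^t)+g^*-1/t[k]\le(FV)(s^t)=\tilde R(x^t)+p\cdot V.$$
It follows that
$$g^*-R(x^t)\le Pw(x^t)-w(s^t)+(D+2)\varepsilon_t+(D+1)b_t.\tag{C.5}$$
This also holds at a blocked step, since the left side is at most $1$ and $\mathrm{sp}(w)\le D$.

**(3) Summing.** Let $w_t$ be the function $w$ in force at step $t$, replaced by $0$ if its span exceeds $D$. No replacement occurs on $\mathcal E$. The variables
$$X_t=R(x^t)+Pw_t(x^t)-r^t-w_t(s^{t+1})$$
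are martingale differences with conditional range at most $D+1$. By (C.1), $\sum_{t\le T}X_t\le(D+1)\sqrt{TL(T)}$ for all $T$, except with probability at most $\sum_Te^{-2L(T)}<\delta/4$.

Now (C.5) reads
$$g^*-r^t\le X_t+w_t(s^{t+1})-w_t(s^t)+(D+2)\varepsilon_t+(D+1)b_t.$$
The differences of $w_t$ telescope to at most $D$ per phase. The claim follows from (C.3), since $D+2\le3D$, $D+1\le D|S|$ and $6\sqrt{28}+1<33$. □

**Definition C.3** (Trade-Off)**.** Given $c\ge1$, an intracellular pair $z$ is *cleared* if $N_\#[k](z)\ge cL(t[k])$ and all its possible successors have been reported safe. The *trade-off condition* holds if, for some fixed $c$ and almost surely on $\mathcal E$, all but finitely many blocked steps have the following property: running the current $\pi^\Phi$ from the current state has a positive chance of playing, in some cell, a retained pair that is not cleared.

In words, the regulations may hold a plan back as long as a pilot can still learn something. No rate of progress is assumed. ÅL's overhead argument ends with the shield passing the target policy at every regularly visited state. Finitely many blocked steps is a special case of our condition, which also allows infinitely many.

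The next proof adapts the explore-or-exploit argument of Kearns and Singh (2002).

**Lemma 2** (Sublinear Overhead)**.** *Assume complete reporting and Definitions C.1 and C.3. Then $B(T)=\mathrm o(\log^3T)$ almost surely on $\mathcal E$.*

*Proof.* Call a step *informative* if

1. a component of its pair has $N_\#[k]<cL(t[k])$,
2. it ends with the first report on some intracellular state, or
3. it ends an on-policy phase.

By (C.2), at most $2c|S||A|L(T)$ of the first $T$ steps are of the first kind. At most $|S_\#|+K(T)$ are of the other kinds. So the number $I(T)$ of informative steps is $\mathrm O(\log T)$, uniformly over runs.

Let $B'(T)$ count the blocked steps that have the property in Definition C.3. Whether step $t$ is counted is determined before its action is drawn. If it is, fix a shortest path under $\pi^\Phi$ whose last step plays an uncleared retained pair $z$ in some cell. This path has at most $|S|$ steps. The policy, the counts $N_\#[k]$, the threshold and the known labels stay fixed until an informative step occurs.

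If $z$ has too few samples, the last step is informative. Otherwise $z$ has a successor not reported safe, and we also prescribe that this successor occurs and is reported. Either this is its first report, or it is already known to be unsafe and $z$ is removed. In both cases the step is informative.

Let $p_{\min}$ be the least positive probability of a transition, of a report on a component, or of an action of any behaviour policy. We have shown that, given the past, one of the steps $t,\dots,t+|S|-1$ is informative with probability at least $\beta=p_{\min}^{2|S|+1}$. Each informative step lies in at most $|S|$ such windows, so
$$\beta\,\mathbb E[B'(T)]\le|S|\,\mathbb E[I(T+|S|)]=\mathrm O(\log T).$$
Thus $\sum_{l\ge1}B'(2^l)/l^3$ has finite expectation, and its terms tend to zero almost surely. Since $B'$ is nondecreasing, $B'(T)=\mathrm o(\log^3T)$. Finally, $B-B'$ is bounded almost surely on $\mathcal E$ by Definition C.3. □

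**Theorem 2** (Convergence)**.** *Assume that pruning preserves communication with diameter $D$, that reporting is complete, and that the trade-off condition holds. Then, with probability at least $1-\delta$, all sufficiently large $T$ satisfy*
$$\mathrm{Regret}(T)\le34D|S|\sqrt{T|A|\log(T/\delta)}\in\tilde{\mathrm O}\big(D|S|\sqrt{T|A|}\big).$$

*Proof.* In Lemma 1, $K(T)=\mathrm O(\log T)$ and $L(T)/\log(T/\delta)\to1$. By Lemma 2, $B(T)=\mathrm o(\sqrt T)$. □

As in ÅL's argument, how large $T$ must be depends on the instance and the run. If only finitely many steps are blocked, Lemma 1 alone gives the theorem, with no assumption of complete reporting.

The appendix does not say which diameter $D$ denotes. Any other finite choice differs from ours by a factor that is eventually below $\log T$, so it gives the same $\tilde{\mathrm O}$ statement for large $T$.

## D Environments

**Waiting variant.** ÅL's overhead argument appeals to a monotone reward and to the presence of one cell that follows $\pi^+$. These two properties alone do not ensure convergence.

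Take two cells with states $0,1,2$, all safe and always reported. The actions are deterministic: *forward* adds $1$, up to a maximum of $2$; *stay* changes nothing; *reset* moves to $0$. The run starts at $(0,0)$, and the initial policy always resets.

A cell scores $0$ in state $0$ and $3$ in state $2$. In state $1$ it scores $1$ for *forward* and $2$ otherwise. The known reward is $f(\text{total score})$, where $f$ is strictly increasing and
$$f(0)=0,\qquad f(1)=0.1,\qquad f(2)=0.9,\qquad f(6)=1.$$
The shield outputs $\pi^+$ if all intracellular pairs used by $\pi^+$ are cleared. Otherwise one cell follows $\pi^+$ and the other resets. The pilot cell may be chosen afresh in each phase.

Since transitions are deterministic, the true model is always in the confidence set. Consider planning from $(1,0)$ with $h+1$ rewards to collect. Moving the first cell forward has value at most $h+0.1$. Playing (*stay*, *forward*), then (*forward*, *forward*), and then staying has value at least $h+0.8$. So $\pi^+$ never advances the leading cell in $(1,0)$ or, by symmetry, in $(0,1)$.

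By induction, the run stays in $\{(0,0),(1,0),(0,1)\}$, no pair at state $2$ is cleared, and the target is never released. Every reward is at most $0.9$, while $g^*=1$. Hence $\mathrm{Regret}(T)\ge T/10$.

The pilot waits for a partner that the shield holds back, and Definition C.3 excludes this. ÅL's own definitions or shield may exclude it too, so the example is not a refutation of their theorem.

## E Additional Results

**Randomised Pilots.** The trade-off condition can be secured by design, with no assumption on the reward.

**Proposition E.1.** *Assume Definition C.1, and that all cells have the same states and actions. Suppose the shield outputs $\pi^+$ whenever all retained intracellular pairs at retained states are cleared. Suppose each of its other outputs has a cell that always gives every retained action positive probability. Then the trade-off condition holds.*

*Proof.* At a blocked step, some retained pair $(u,a)$ with $u$ retained is not cleared. By Definition C.1, a path of retained actions leads from the current state to $(u,\dots,u)$. The randomising cell follows its component of this path with positive probability, whatever the other cells do. It then plays $a$ with positive probability. □

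For example, let $\Phi$ require that, from any safe state, two cells become unsafe within $H$ steps with probability at most $\alpha\in(0,1)$. Suppose the initial policy acts separately in each cell and is known to keep safe cells safe. Let the shield output $\pi^+$ if it satisfies $\Phi$ throughout the confidence set. Otherwise, let one cell choose uniformly among its retained actions while the others follow the initial policy. This fallback satisfies $\Phi$.

Take $c=14|S|H^2/\alpha^2$. If all retained intracellular pairs at retained states are cleared, then $\rho\le\alpha/H$ for the target's pairs on $S^-$. Their empirical laws are supported on states whose components are all reported safe. In every model of the confidence set, each step from $S^-$ therefore misses those states with probability at most $\alpha/H$. A union bound shows that $\pi^+$ passes. Proposition E.1 applies, so for this shield Theorem 2 needs only Definition C.1 and complete reporting.

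## References

Asadi, M.; Talebi, M. S.; Bourel, H.; and Maillard, O.-A. 2019. Model-Based Reinforcement Learning Exploiting State-Action Equivalence. In *ACML*. arXiv:1910.04077.

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance: Technical Appendix. Imperial College London.

Azuma, K. 1967. Weighted Sums of Certain Dependent Random Variables. *Tôhoku Math. J.*, 19: 357–367.

Boone, V.; and Zhang, Z. 2024. Achieving Tractable Minimax Optimal Regret in Average Reward MDPs. arXiv:2406.01234.

Fruit, R.; Pirotta, M.; and Lazaric, A. 2018. Near Optimal Exploration-Exploitation in Non-Communicating Markov Decision Processes. In *NeurIPS*. arXiv:1807.02373.

Garcelon, E.; Ghavamzadeh, M.; Lazaric, A.; and Pirotta, M. 2020. Conservative Exploration in Reinforcement Learning. In *AISTATS*. arXiv:2002.03218.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.*, 58: 13–30.

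Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Machine Learning*, 49: 209–232.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Osband, I.; and Van Roy, B. 2014. Near-optimal Reinforcement Learning in Factored MDPs. In *NeurIPS*. arXiv:1403.3741.

Puggelli, A.; Li, W.; Sangiovanni-Vincentelli, A. L.; and Seshia, S. A. 2013. Polynomial-Time Verification of PCTL Properties of MDPs with Convex Uncertainties. In *CAV*, 527–542.

Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the L1 Deviation of the Empirical Distribution. Technical report, Hewlett-Packard Laboratories.
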